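\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times,natbib,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Dball}{\Delta_{\mathrm{ball}}}
\newcommand{\Dcub}{\Delta_{\mathrm{cubic}}}
\newcommand{\Dopt}{\Delta_\star}
\DeclareMathOperator{\tr}{tr}

\title{Beyond the Common Ball: A Cubic Correction to RowNorm\\ with a Square-Root Jung Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steepest descent for the LM head in Hilbert geometry constrains the diameter of the update rows.
For a gradient of rank $k$, \citet{som26b} show that RowNorm retains a fraction $J(k)=\sqrt{(k+1)/(2k)}$ of the optimal first-order decrease, and that this bound is sharp.
We give a closed-form update, Cubic RowNorm, whose guarantee is $J(\sqrt{k+1})$.
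This is strictly larger for every $k\geq2$, and it raises the margin over $1/\sqrt2$ from order $1/k$ to order $1/\sqrt k$.
The update replaces the common ball by a body of constant width fitted to the gradient.
It is exactly feasible, never decreases the linearized loss less than RowNorm, and has cost linear in the vocabulary size.
For infinitely many $k$, no body with a support function of degree at most four can guarantee more than $J(\sqrt{k+1}-1)$.
No family of bodies with polynomially long descriptions improves the order $1/\sqrt k$.
We also strengthen the bound for RowNorm itself, where the rank can be replaced by the R\'enyi effective rank of order $\alpha$ exactly when $\alpha\leq4/3$.
\end{abstract}

\section{Introduction}

An optimizer step should lower the loss without moving the predictions of the network too far.
Muon applies this principle to linear layers through a spectral constraint \citep{jordan24}.
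For an LM head with $V$ tokens and width $d$, \citet{som26a,som26b} measure the movement of the softmax output in Hilbert distance.
They show that the resulting constraint bounds the Euclidean diameter of the $V$ update rows.

This constraint couples all pairs of tokens.
Confining the rows to a single ball removes the coupling and yields RowNorm \citep{pethick25,lau26}.
Jung's theorem determines the price.
With
\[
J(x)=\sqrt{\frac{x+1}{2x}},
\]
RowNorm keeps a fraction $J(k)$ of the optimal decrease on gradients of rank $k$, and a regular simplex attains this value \citep{som26b}.
We know of no better published guarantee whose cost is linear in $V$ and polynomial in $d$.

The rows decouple whenever they are confined to one common set, whatever its shape.
We fit that shape to the gradient and obtain three results:
\begin{itemize}
\item For RowNorm itself, we replace $k$ by an effective rank of the gradient directions. The R\'enyi order $4/3$ is admissible, and no larger order is (Equation~\ref{eq:spectral}).
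\item Our main result is a closed-form feasible update with guarantee $J(\sqrt{k+1})$ (Equation~\ref{eq:main}). It costs $O(Vd^2+Vk^3)$. A sampled version keeps any fixed fraction below one of the margin at cost $O(Vd^2\log d)$.
\item We prove matching limits. Among bodies of degree at most four, the argument $\sqrt{k+1}$ is optimal to within an additive one for infinitely many ranks. Among all bodies with polynomially long descriptions, it is optimal up to a constant factor (Equations~\ref{eq:kerdock} and~\ref{eq:family}).
\end{itemize}

Section~\ref{sec:prelim} recalls the descent problem and explains why symmetric bodies cannot help.
Section~\ref{sec:spectral} refines the analysis of RowNorm.
Section~\ref{sec:cubic} constructs the new update, and Section~\ref{sec:limits} describes its optimality.
Appendix~\ref{app} contains the longer proofs.

\section{Preliminaries on diameter-constrained descent}
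\label{sec:prelim}

Throughout, $G\in\R^{V\times d}$ is a nonzero matrix of rank $k$ whose rows $g_i^\top$ sum to zero, as they do for the gradient of an untied softmax head.
Unmarked norms are Euclidean.
An update $\Delta W$ moves the output by at most $\varepsilon$ in Hilbert distance, for all hidden states of norm at most $R$, exactly when its rows have diameter at most $\rho=\varepsilon/R$ \citep{som26b}.
For $\rho>0$, the best first-order decrease is therefore
\begin{equation}
\Dopt=\max\Bigl\{-\inner{G}{\Delta W}_F:\ \norm{\Delta w_i-\Delta w_j}\leq\rho\ \ \forall i,j\Bigr\}.
\label{eq:problem}
\end{equation}
We describe each nonzero gradient row by a direction and a weight,
\[
\theta_i=\frac{g_i}{\norm{g_i}},
\qquad
m_i=\frac{\norm{g_i}}{\sum_j\norm{g_j}},
\qquad\text{so that}\qquad
\sum_im_i=1,\quad\sum_im_i\theta_i=0.
\]
Sums involving these quantities run over the nonzero rows.
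RowNorm sets $\Delta w_i=-\rho\theta_i/2$ and achieves $\Dball=\frac\rho2\sum_i\norm{g_i}$.
The guarantee that we improve is
\begin{equation}
\frac{\Dball}{\Dopt}\geq J(k).
\label{eq:old}
\end{equation}
The function $J$ is decreasing, with $J(1)=1$ and $J(x)=\frac1{\sqrt2}\bigl(1+\frac1{2x}+O(x^{-2})\bigr)$ as $x\to\infty$.

\subsection{From a common ball to a common body}

By a \emph{body} we mean a nonempty compact convex set $C\subset\R^d$ of diameter at most $2$.
Its support function is $S_C(x)=\max_{u\in C}\inner{x}{u}$.
Any update whose rows lie in one translate of $-\frac\rho2C$ is feasible for Equation~\ref{eq:problem}.
The translation does not affect the objective, and the rows can be optimized separately.
The best such update achieves
\begin{equation}
\Delta_C=\frac\rho2\sum_iS_C(g_i)=\Dball\sum_im_iS_C(\theta_i).
\label{eq:body}
\end{equation}
We say that $C$ has \emph{degree at most $D$} if $S_C$ agrees on the unit sphere with a polynomial of degree at most $D$.
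The unit ball has degree zero and gives RowNorm.

\paragraph{Only the odd part can help.}
For a unit vector $\theta$, the width $S_C(\theta)+S_C(-\theta)$ is at most $2$.
Hence
\begin{equation}
\frac{\Delta_C}{\Dball}\leq1+\sum_im_i\frac{S_C(\theta_i)-S_C(-\theta_i)}2.
\label{eq:odd}
\end{equation}
If $C$ is centrally symmetric or has degree at most two, the odd part of $S_C$ is linear and the sum vanishes.
In particular, no ellipsoid improves on RowNorm for any gradient.
Degree three is the first case left open, which leads to our question:
\begin{quote}
\emph{When RowNorm is far from optimal, must some cubic body do better?}
\end{quote}

\section{Spectral geometry of RowNorm}
\label{sec:spectral}

We begin by narrowing down the gradients on which RowNorm can be far from optimal.
Identify the row space of $G$ with $\R^k$, and on this space define
\[
\Sigma=\sum_im_i\theta_i\theta_i^\top.
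\]
Its eigenvalues $\sigma_1\geq\dots\geq\sigma_k>0$ sum to one.
The R\'enyi effective rank of order $\alpha\geq0$ is $r_\alpha=(\sum_j\sigma_j^\alpha)^{1/(1-\alpha)}$, extended by continuity to $\alpha=1$.
It is nonincreasing in $\alpha$, and $r_0=k$.
For $\alpha>0$, it equals $k$ only when $\Sigma=I/k$.

\paragraph{Effective rank can replace rank.}
Every gradient satisfies
\begin{equation}
\frac{\Dball}{\Dopt}
\geq\Bigl(2\sum_{j=1}^k\frac{\sigma_j}{1+\sigma_j}\Bigr)^{-1/2}
\geq J(r_{4/3})
\geq J(k).
\label{eq:spectral}
\end{equation}
This improves Equation~\ref{eq:old} strictly unless the directions are isotropic.
The improvement need not fade with the rank.
For instance, $\sum_j\sigma_j/(1+\sigma_j)\leq1-\sigma_1^2/(1+\sigma_1)$, so $\sigma_1\geq0.8$ certifies a ratio above $0.88$ for any $k$.

\paragraph{The order $4/3$ is the largest possible.}
For every $\alpha>4/3$, there is a gradient with three rows for which $\Dball/\Dopt<J(r_\alpha)$.
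Appendix~\ref{app:spectral} proves both statements.
The first comes from averaging the pairwise constraints with the nonnegative weights $1-\inner{\theta_i}{\theta_j}$, and it does not use Jung's theorem.

\section{Cubic RowNorm}
\label{sec:cubic}

We now turn to an update that also helps when the effective rank is large.
We first exhibit a family of cubic bodies whose diameter is known in advance.
We then choose the best member in closed form and compare it with the unrestricted optimum.

\paragraph{A frame condition produces a body of constant width.}
Let finitely many weights $c_j\geq0$ and vectors $a_j,\psi_j$ in a Euclidean space satisfy
\begin{equation}
\sum_jc_ja_ja_j^\top\preceq I,
\qquad
\norm{\psi_j}\leq1.
\label{eq:frame}
\end{equation}
Define
\begin{equation}
T(x)=\sum_jc_j\inner{x}{a_j}^2\inner{x}{\psi_j},
\qquad
S(x)=\norm x+\frac{T(x)}{4\norm x^2},
\qquad S(0)=0.
\label{eq:support}
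\end{equation}
We claim that $S$ is the support function of a body that contains the origin and every point $\nabla S(\theta)$ with $\norm\theta=1$.

The main step is convexity.
Fix orthonormal vectors $e,f$ and let $x(\varphi)=e\cos\varphi+f\sin\varphi$.
For any vector $v$, put $\widetilde v=\inner ev+\mathrm i\inner fv$, so that $\inner{x(\varphi)}{v}=\operatorname{Re}(\widetilde v\,\mathrm e^{-\mathrm i\varphi})$.
Multiplying out gives
\[
T(x(\varphi))=\operatorname{Re}\bigl(\tau_1\mathrm e^{-\mathrm i\varphi}+\tau_3\mathrm e^{-3\mathrm i\varphi}\bigr),
\qquad
\tau_3=\frac14\sum_jc_j\widetilde a_j^{\,2}\widetilde\psi_j,
\]
for some complex number $\tau_1$.
Equation~\ref{eq:frame} implies $|\tau_3|\leq\frac14\sum_jc_j(\inner e{a_j}^2+\inner f{a_j}^2)\leq\frac12$.
Let $H(\varphi)=S(x(\varphi))$.
Since $S$ is positively homogeneous, $\inner{\nabla S(e)}e=S(e)$ and $\nabla^2S(e)e=0$.
The chain rule then gives
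\[
f^\top\nabla^2S(e)f=H(0)+H''(0)=1-2\operatorname{Re}\tau_3\geq0.
\]
Thus the Hessian is positive semidefinite away from the origin, and $S$ is convex on every line that misses the origin.
On lines through the origin, convexity follows from $S(x)+S(-x)=2\norm x\geq0$.

Now let $C=\{u:\inner uv\leq S(v)\ \forall v\}$.
Convexity and homogeneity give $\nabla S(\theta)\in C$ and $\inner{\nabla S(\theta)}\theta=S(\theta)$, so $S_C=S$.
For $u,u'\in C$ and a unit vector $v$, we have $\inner{u-u'}v\leq S(v)+S(-v)=2$, which bounds the diameter.
Finally, $|T(x)|\leq\norm x^3$ gives $S\geq0$ and hence $0\in C$.
This proves the claim.

\paragraph{Fitting the body is a second row normalization.}
The whitened directions $a_j=\Sigma^{-1/2}\theta_j$ satisfy $\sum_jm_ja_ja_j^\top=I$, so we take $c_j=m_j$.
It remains to choose the vectors $\psi_j$.
Define
\begin{equation}
K_{ij}=\theta_i^\top\Sigma^{-1/2}\theta_j,
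\qquad
y_j=\sum_im_iK_{ij}^2\,\theta_i,
\qquad
b=\sum_jm_j\norm{y_j}.
\label{eq:stats}
\end{equation}
Exchanging the order of summation gives $\sum_im_iT(\theta_i)=\sum_jm_j\inner{y_j}{\psi_j}$.
The best choice is therefore $\psi_j=y_j/\norm{y_j}$, with $\psi_j=0$ if $y_j=0$, and it gives the value $b$.
With this $T$, \emph{Cubic RowNorm} is the update
\begin{equation}
\Delta w_i=-\frac\rho2\nabla S(\theta_i)
=-\frac\rho2\Bigl(\theta_i+\frac14\nabla T(\theta_i)-\frac12T(\theta_i)\,\theta_i\Bigr),
\label{eq:update}
\end{equation}
with $\Delta w_i=0$ whenever $g_i=0$.
By the claim above, it is feasible.
By Equation~\ref{eq:body}, its first-order decrease is
\begin{equation}
\Dcub=\Bigl(1+\frac b4\Bigr)\Dball\geq\Dball.
\label{eq:gain}
\end{equation}
In particular, it inherits Equation~\ref{eq:spectral}.

\paragraph{The guarantee takes the square root of the rank.}
Our main result is that, for every $V$, every $d$, and every nonzero $G$ of rank $k$ with zero row sum,
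\begin{equation}
\boxed{\;
\frac{\Dcub}{\Dopt}
\geq J\Bigl(\sqrt{r_{1/2}+1}\Bigr)
\geq J\bigl(\sqrt{k+1}\bigr)
=\sqrt{\frac12+\frac1{2\sqrt{k+1}}}\;.}
\label{eq:main}
\end{equation}
The right side exceeds $J(k)$ for all $k\geq2$.
For $k=1$, both updates are optimal.

Appendix~\ref{app:main} gives the proof.
It averages the slack in the pairwise constraints against $1$, $K_{ij}$, and $K_{ij}^2$.
Cauchy--Schwarz relates the three averages, and the last one is bounded in terms of $b$.
The outcome is a tradeoff that holds for each gradient,
\begin{equation}
\frac{\Dball}{\Dopt}=J(x)
\quad\Longrightarrow\quad
b\geq\frac{x^2/r_{1/2}-1}{x+2}.
\label{eq:tradeoff}
\end{equation}
The worse RowNorm performs, the larger the correction must be.
If $x$ is at least a fixed multiple of a large rank $k$, the gain is a constant factor.
On the regular simplex, where Equation~\ref{eq:old} is an equality, we have $y_j=(1-1/k)\theta_j$.
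There the ratio of Cubic RowNorm tends to $5/(4\sqrt2)\approx0.884$, while that of RowNorm tends to $1/\sqrt2\approx0.707$.

\paragraph{The cost is linear in the vocabulary.}
In cost statements we assume $V\geq d$, use exact arithmetic, and charge $O(d^3)$ for a symmetric eigendecomposition.
The matrix $K$ is never needed.
We form the tensor $\sum_im_i\theta_i^{\otimes3}$ and contract it with $a_j\otimes a_j$ to obtain $y_j$.
We then accumulate the coefficients of $T$ and evaluate Equation~\ref{eq:update}.
Together with whitening, this takes $O(Vd^2+Vk^3)$ operations.

Sampling removes the tensors.
For $\eta,\beta\in(0,1)$, Appendix~\ref{app:sample} builds $T$ from $O(k\eta^{-2}\log(2k/\beta))$ random rows at a total cost of $O(Vd^2\eta^{-2}\log(2d/\beta))$.
For fixed $\eta$ and $\beta$, this is within a logarithmic factor of the cost of orthogonalizing $G$.
The sampled update is always feasible, and its decrease $\widehat\Delta$ is always at least $\Dball$.
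With probability at least $1-\beta$,
\begin{equation}
\frac{\widehat\Delta}{\Dopt}\geq\sqrt{\frac12+\frac{1-\eta}{2\sqrt{r_{1/2}+1}}}.
\label{eq:sampled}
\end{equation}

\section{The limits of common bodies}
\label{sec:limits}

Cubic RowNorm searches only a small family of cubic bodies.
We show that a much wider search gains little in the worst case.
Appendix~\ref{app:lower} proves the statements of this section.

\paragraph{The leading constant is optimal through degree four.}
Let $k=4^\ell-1$ with an integer $\ell\geq2$.
There is a gradient of rank $k$, built from a Kerdock code, for which every body $C$ of degree at most four satisfies
\begin{equation}
\frac{\Delta_C}{\Dopt}\leq J\bigl(\sqrt{k+1}-1\bigr).
\label{eq:kerdock}
\end{equation}
Along these ranks, the best worst-case ratio in degrees three and four is thus
\[
\frac1{\sqrt2}+\frac1{2\sqrt{2k}}+O\Bigl(\frac1k\Bigr),
\]
and Cubic RowNorm attains it.
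The three bounds compare as follows:
\[
\begin{array}{l|cccc}
k&15&63&255&1023\\\hline
\text{RowNorm guarantee, Equation~\ref{eq:old}}&0.7303&0.7127&0.7085&0.7075\\
\text{Cubic RowNorm guarantee, Equation~\ref{eq:main}}&0.7906&0.7500&0.7289&0.7181\\
\text{Limit through degree four, Equation~\ref{eq:kerdock}}&0.8165&0.7559&0.7303&0.7184
\end{array}
\]

\paragraph{The rate is optimal for all short descriptions.}
Fix an integer $s\geq1$, and let $k$ be sufficiently large in terms of $s$.
For every family $\mathcal C$ of at most $\exp(k^s)$ bodies in $\R^k$, there is a gradient with $k$ columns such that
\begin{equation}
\max_{C\in\mathcal C}\frac{\Delta_C}{\Dopt}\leq\frac1{\sqrt2}+\frac{2s+3}{\sqrt k}.
\label{eq:family}
\end{equation}
Here the bodies are arbitrary, and any amount of computation may go into selecting one.
It follows that bodies of any fixed degree $D$ guarantee at most $1/\sqrt2+O_D(k^{-1/2})$.
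Conversely, $\exp(k^4)$ cubic bodies suffice to guarantee $J(\sqrt{k+1})-1/k$.
For each $s\geq4$, the optimal margin over $1/\sqrt2$ is therefore $\Theta_s(k^{-1/2})$.

\section{Discussion}

\emph{Could we obtain the same improvement by enlarging the RowNorm step until its diameter reaches $\rho$?}
This works perfectly on the regular simplex, but it does not change the worst case.

\paragraph{Rescaling leaves the worst case unchanged.}
Append two rows $\tau v$ and $-\tau v$ to the simplex gradient, where $v$ is a unit vector in its row space and $\tau>0$.
RowNorm sends these rows to antipodal points, so its diameter already equals $\rho$.
The optimal simplex update remains feasible when the new rows receive zero.
As $\tau\to0$, the ratio of rescaled RowNorm therefore tends to $J(k)$.
Cubic RowNorm avoids this obstacle because a longer step in direction $\theta$ is paid for by a shorter step in direction $-\theta$, where the gradient may carry little weight.

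\paragraph{Limitations.}
Our guarantee in terms of rank still tends to $1/\sqrt2$ as $k$ grows.
Equation~\ref{eq:family} shows that this is unavoidable for common bodies with short descriptions.
It is not a running time lower bound, and it does not cover methods that certify feasibility by inspecting the actual pairs of rows.
We also do not determine the best constant in degrees five and higher.

All comparisons concern the first-order decrease of a single step, and we have run no training experiments.
Both versions of the update cost more than the $O(Vd)$ of RowNorm.
Our sample size has not been tuned and is smaller than $V$ only when $V$ is a large multiple of $k\log k$.

\section{Related work}

\paragraph{Row normalization for the LM head.}
RowNorm appears as a linear minimization oracle in \citet{pethick25}, and \citet{lau26} obtain its projected form from symmetry.
The diameter formulation, its vector transport dual, and Equation~\ref{eq:old} are due to \citet{som26a,som26b}.
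These two papers are the closest to ours.
A general convex solver can approach $\Dopt$ by working with all $\binom V2$ constraints.
For the related task of estimating a diameter within a factor $c<\sqrt2$, \citet{haji26} give an algorithm whose cost scales as $V^{1+c^2(2-c^2)}$.
Our update needs no such estimate.

\paragraph{Jung's theorem and positive weights.}
The enclosing ball bound of \citet{jung01} is equivalent to a variance bound for measures of given diameter \citep{lim20,pass20}.
Averaging with nonnegative polynomials of inner products is the basic device of the linear programming method for spherical codes \citep{dgs77}.
With it, \citet{fl95} bound the covering radius of designs.
Their bound implies that a spherical $3$-design contains a pair with inner product at most $-1/\sqrt k$, which is the classical source of our scale.
Our argument allows arbitrary weights and covariance, compares with an arbitrary competing update, and converts nonvanishing third moments into a feasible step.
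Entropy-based effective ranks were studied by \citet{roy07} and \citet{fd23}.

\paragraph{Constant width, frames, and codes.}
The planar body with support function $1+\frac18\cos3\varphi$ is classical \citep[see][]{res15}, and small cubic perturbations of the four-dimensional ball appear in \citet{zw26}.
We need a perturbation whose admissible size is independent of the dimension, which Equation~\ref{eq:frame} provides.
Our whitened frame is the square-root measurement of quantum information \citep{hw94}, and we sample it by leverage scores in the manner of \citet{ss11}.
The hard gradients use the codes of \citet{ker72} and the polynomial construction of \citet{dev07}.

\section{Conclusion}

The common ball can be replaced by a cubic body of constant width while keeping a closed form, exact feasibility, and a cost linear in the vocabulary.
Doing so improves the approximation guarantee for Hilbert steepest descent from $J(k)$ to $J(\sqrt{k+1})$.
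The new margin has the optimal leading constant through degree four and the optimal order among bodies with polynomially long descriptions.
Whether the extra decrease benefits training is a question for experiments.

\subsection*{AI use statement}
The results and text of this paper were produced by an AI system.
The proofs have not been checked by a proof assistant.

\subsection*{Reproducibility statement}
Section~\ref{sec:cubic} and Appendix~\ref{app:sample} specify both updates.
Apart from textbook facts, the proofs use only the matrix Chernoff bound and the parameters of Kerdock codes, each stated where it is applied.

\appendix

\section{Proofs}
\label{app}

\subsection{Averaging the pairwise constraints}
\label{app:avg}

This subsection sets up the identities shared by the two approximation guarantees.
Write $\E$ for the average over independent indices $i,j$ with distribution $(m_i)$.

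The maximum in Equation~\ref{eq:problem} is attained, since we may translate one row to zero and use compactness.
Take an optimal update, project its rows onto the row space of $G$, multiply them by $-2/\rho$, and subtract their weighted mean.
Projection and translation preserve the objective and do not increase the diameter.
We obtain vectors $u_i\in\R^k$ with
\[
\norm{u_i-u_j}\leq2,
\qquad
\E\,u_i=0,
\qquad
\gamma:=\E\inner{\theta_i}{u_i}=\frac{\Dopt}{\Dball}\geq1.
\]
Define
\[
A_{ij}=2-\frac12\norm{u_i-u_j}^2\geq0,
\qquad
\delta=2-\E\norm{u_i}^2,
\qquad
X=\E\,\theta_iu_i^\top,
\]
so that $\tr X=\gamma$.
Suppose $(w_{ij})$ is symmetric and $\sum_jm_jw_{ij}=c$ for every $i$.
Expanding $A_{ij}$ gives
\begin{equation}
\E[w_{ij}A_{ij}]=c\,\delta+\E\bigl[w_{ij}\inner{u_i}{u_j}\bigr].
\label{eq:avg}
\end{equation}
Take first $w_{ij}=1$.
Then take $w_{ij}=\theta_i^\top B\theta_j$ for a symmetric matrix $B$, in which case $c=0$.
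We obtain
\begin{equation}
\E A_{ij}=\delta\geq0,
\qquad
\E\bigl[(\theta_i^\top B\theta_j)A_{ij}\bigr]=\tr(X^\top BX).
\label{eq:linear}
\end{equation}
If $B$ is positive definite, Cauchy--Schwarz for the Frobenius inner product also gives
\begin{equation}
\gamma^2=\inner{B^{-1/2}}{B^{1/2}X}_F^2\leq\tr(B^{-1})\,\tr(X^\top BX).
\label{eq:trace}
\end{equation}

\subsection{The effective rank bound for RowNorm}
\label{app:spectral}

We prove the first two inequalities in Equation~\ref{eq:spectral} and then show that the order cannot be raised.

\paragraph{The spectral bound.}
Both $A_{ij}$ and $1-\inner{\theta_i}{\theta_j}$ are nonnegative.
Equation~\ref{eq:linear} with $B=I$ therefore gives $\delta-\norm X_F^2\geq0$.
The coordinates of $\Sigma^{-1/2}\theta_i$ are orthonormal functions of $i$ under the weights $m_i$.
By Bessel's inequality, $\E\norm{u_i}^2\geq\norm{\Sigma^{-1/2}X}_F^2$.
Combining these facts gives $\tr(X^\top(I+\Sigma^{-1})X)\leq2$.
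Equation~\ref{eq:trace} with $B=I+\Sigma^{-1}$ now yields
\[
\gamma^2\leq2\sum_j\frac{\sigma_j}{1+\sigma_j}.
\]

\paragraph{Comparison with the R\'enyi rank.}
Put $f(t)=1/(1+t^3)$ and $t_j=\sigma_j^{1/3}$.
Since $r_{4/3}=(\sum_j\sigma_jt_j)^{-3}$, the second inequality in Equation~\ref{eq:spectral} is equivalent to
\begin{equation}
\sum_j\sigma_jf(t_j)\leq f\Bigl(\sum_j\sigma_jt_j\Bigr).
\label{eq:jensen}
\end{equation}
We have $f''(t)=6t(2t^3-1)/(1+t^3)^3$, so $f$ is concave on $[0,2^{-1/3}]$.
Jensen's inequality settles the case $\sigma_1\leq1/2$, and the case $\sigma_1=1$ is an equality.

Suppose that $p=\sigma_1\in(1/2,1)$, and set
\[
q=1-p,
\qquad
x=p^{1/3},
\qquad
y=\frac1q\sum_{j\geq2}\sigma_jt_j\leq q^{1/3},
\qquad
w=px+qy.
\]
Jensen's inequality on the indices $j\geq2$ bounds the left side of Equation~\ref{eq:jensen} by $pf(x)+qf(y)$.
Let $E_1,E_2,E_3$ be the elementary symmetric polynomials in $x,y,w$.
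Computing the second divided difference of $f$ at these points gives
\begin{equation}
pf(x)+qf(y)-f(w)=pq(x-y)^2\,\frac{E_2^2-E_1E_3-E_1}{(1+x^3)(1+y^3)(1+w^3)}.
\label{eq:divided}
\end{equation}
We show that the numerator is nonpositive.
Let $v=E_2/E_1^2\in[0,1/3]$.
The bound $E_3\geq0$ and Schur's inequality $E_1^3-4E_1E_2+9E_3\geq0$ give
\[
\frac{E_2^2-E_1E_3}{E_1^4}
\leq\min\Bigl\{v^2,\ \frac2{27}+\Bigl(v-\frac19\Bigr)\Bigl(v-\frac13\Bigr)\Bigr\}
\leq\frac2{27}.
\]
It thus suffices to prove $E_1^3\leq27/2$.
Write $p^{1/3}=c(1+a)$ and $q^{1/3}=c(1-a)$ with $a\in[0,1]$, so that $2c^3(1+3a^2)=1$.
Then
\[
E_1\leq(1+p)p^{1/3}+(1+q)q^{1/3}
=6c^4\Bigl(1+4a^2+\frac{a^4}3\Bigr)
\leq6c^4(1+3a^2)^{4/3}
=\frac3{2^{1/3}}.
\]
The second inequality follows from Taylor's theorem, because the second derivative of $s\mapsto(1+3s)^{4/3}$ is at least $4^{1/3}>2/3$ on $[0,1]$.
The right side of Equation~\ref{eq:divided} is therefore nonpositive, which proves Equation~\ref{eq:jensen}.

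\paragraph{Sharpness of the order.}
For $s\in(0,1)$, take the gradient rows $(\pm\sqrt{1-s^2},-s)$ and $(0,2s)$.
They sum to zero, their norms sum to $2+2s$, and $\Sigma=\operatorname{diag}(1-s,s)$.
Let $\rho=2$ and choose the rows of $-\Delta W$ to be $(\pm1,0)$ and $(0,\sqrt3)$.
This update is feasible, so $\gamma\geq(\sqrt{1-s^2}+\sqrt3s)/(1+s)$.
At $s=\frac12+\tau$, Taylor expansion gives $r_\alpha=2-4\alpha\tau^2+O(\tau^4)$ and
\[
\frac{\gamma^2}2\geq\frac23-\frac{16}{27}\tau^2+O(\tau^3),
\qquad
\frac{r_\alpha}{r_\alpha+1}=\frac23-\frac{4\alpha}9\tau^2+O(\tau^4).
\]
If $\alpha>4/3$, the first quantity exceeds the second for small $\tau\neq0$.
Equivalently, $1/\gamma<J(r_\alpha)$.

\subsection{The Cubic RowNorm guarantee}
\label{app:main}

We prove Equations~\ref{eq:main} and~\ref{eq:tradeoff}, keeping the notation of Appendix~\ref{app:avg}.
Write $r=r_{1/2}=(\tr\Sigma^{1/2})^2\leq k$.
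The reason for using $\Sigma^{-1/2}$ in the symmetric matrix $K$ is the identity
\begin{equation}
\sum_jm_jK_{ij}^2=\theta_i^\top\Sigma^{-1/2}\,\Sigma\,\Sigma^{-1/2}\theta_i=1
\qquad\forall i.
\label{eq:stochastic}
\end{equation}
In particular, each $y_j$ is an average of unit vectors, so $\norm{y_j}\leq1$.

\paragraph{Three averages of the slack.}
Let $Q=\E[K_{ij}^2\inner{u_i}{u_j}]$.
Equations~\ref{eq:linear} and~\ref{eq:trace} with $B=\Sigma^{-1/2}$, and Equation~\ref{eq:avg} with $w_{ij}=K_{ij}^2$, give
\[
\E A_{ij}=\delta,
\qquad
\E[K_{ij}A_{ij}]\geq\frac{\gamma^2}{\sqrt r},
\qquad
\E[K_{ij}^2A_{ij}]=\delta+Q.
\]
Since $A_{ij}\geq0$, Cauchy--Schwarz implies
\begin{equation}
\frac{\gamma^4}r\leq\delta(\delta+Q).
\label{eq:cs}
\end{equation}

\paragraph{Bounding the quadratic average by the gain.}
The quantity $Q$ involves the unknown optimum, while $b$ involves only the gradient.
To compare them, set
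\[
e_i=u_i-\gamma\theta_i,
\qquad
\kappa=\E\norm{e_i}^2=\E\norm{u_i}^2-\gamma^2,
\qquad
t=\delta+\kappa=2-\gamma^2.
\]
Both $\delta$ and $\kappa$ are nonnegative, so $0\leq\delta\leq t$ and $\gamma^2\leq2$.
Expanding $\inner{e_i}{e_j}$ and using the symmetry of $K$ gives
\begin{equation}
Q=\E\bigl[K_{ij}^2\inner{e_i}{e_j}\bigr]+\gamma\,\E\inner{u_j+e_j}{y_j}.
\label{eq:split}
\end{equation}
The first term is at most $\kappa$, by Equation~\ref{eq:stochastic} and $2\inner{e_i}{e_j}\leq\norm{e_i}^2+\norm{e_j}^2$.

For the second term, observe that $\gamma=\norm{u_j-e_j}$.
The parallelogram law then gives
\[
\gamma\norm{u_j+e_j}
\leq\frac{\norm{u_j-e_j}^2+\norm{u_j+e_j}^2}2
=\norm{u_j}^2+\norm{e_j}^2.
\]
Averaging $\norm{u_j-u_i}^2\leq4$ over $i$ alone shows that $\norm{u_j}^2\leq4-\E\norm{u_i}^2=2+\delta$ for every $j$.
Using this bound and $\norm{y_j}\leq1$, we find
\[
\gamma\,\E\inner{u_j+e_j}{y_j}
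\leq\E\bigl[\norm{y_j}\norm{u_j}^2\bigr]+\E\bigl[\norm{y_j}\norm{e_j}^2\bigr]
\leq(2+\delta)b+\kappa.
\]
Equation~\ref{eq:split} therefore gives $Q\leq2\kappa+(2+\delta)b$.
Substituting into Equation~\ref{eq:cs} and using $\delta(\delta+2\kappa)\leq t^2$ yields
\begin{equation}
\frac{\gamma^4}r\leq t^2+t(2+t)\,b.
\label{eq:key}
\end{equation}
If $1/\gamma=J(x)$, then $\gamma^2=2x/(x+1)$ and $t=2/(x+1)$.
Equation~\ref{eq:key} then reads $x^2/r\leq1+(x+2)b$, which is Equation~\ref{eq:tradeoff}.

\paragraph{From the tradeoff to the ratio.}
Let $z=(t+b)/\gamma^2\geq0$.
Since $t^2b\leq b^2+t^4/4$, the right side of Equation~\ref{eq:key} is at most $(t+b)^2+t^4/4$.
We divide by $\gamma^4$ and use $t\leq\gamma^2z$ and $\gamma^2\leq2$ to obtain
\[
\frac1r\leq z^2+z^4.
\]
If $z^2<1/(r+1)$, we would have $z^2+z^4\leq z^2/(1-z^2)<1/r$.
Hence
\begin{equation}
\frac{t+b}{\gamma^2}\geq\frac1{\sqrt{r+1}}.
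\label{eq:z}
\end{equation}
For any $b'\geq0$, the identity $2=\gamma^2+t$ gives
\begin{equation}
\frac{(1+b'/4)^2}{\gamma^2}\geq\frac{2+b'}{2\gamma^2}=\frac12+\frac{t+b'}{2\gamma^2}.
\label{eq:ratio}
\end{equation}
At $b'=b$, the left side is $(\Dcub/\Dopt)^2$ by Equation~\ref{eq:gain}.
Equation~\ref{eq:z} and $r\leq k$ now prove Equation~\ref{eq:main}.

\subsection{Sampled Cubic RowNorm}
\label{app:sample}

This subsection defines the sampled update and proves Equation~\ref{eq:sampled}.

\paragraph{The update.}
Since $\sum_jm_j\norm{a_j}^2=k$, the numbers $\pi_j=\frac12m_j(1+\norm{a_j}^2/k)$ form a probability distribution.
The weights $\omega_j=m_j/\pi_j$ satisfy $\omega_j\leq2$ and $\omega_j\norm{a_j}^2\leq2k$.
Draw
\[
n=\Bigl\lceil\frac{24k}{\eta^2}\log\frac{k+1}\beta\Bigr\rceil
\]
independent indices $j_1,\dots,j_n$ from $\pi$.
Compute $y_j$ and $\psi_j$ for these indices only, and set
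\[
\Lambda=\Bigl\lVert\frac1n\sum_{l=1}^n\omega_{j_l}a_{j_l}a_{j_l}^\top\Bigr\rVert_{\mathrm{op}},
\qquad
\widehat T(x)=\frac1{n\Lambda}\sum_{l=1}^n\omega_{j_l}\inner x{a_{j_l}}^2\inner x{\psi_{j_l}}.
\]
The sampled update is Equation~\ref{eq:update} with $\widehat T$ in place of $T$.
Dividing by $\Lambda$ enforces Equation~\ref{eq:frame}, so every outcome is feasible.
Its decrease is
\[
\widehat\Delta=\Bigl(1+\frac{\widehat b}{4\Lambda}\Bigr)\Dball,
\qquad
\widehat b=\frac1n\sum_{l=1}^n\omega_{j_l}\norm{y_{j_l}}\geq0.
\]
Each sampled $y_j$ costs $O(Vd)$, and each update row costs $O(nd)$.
Including whitening and the computation of $\Lambda$, the total is $O(Vd^2+Vdn)$.

\paragraph{The guarantee.}
We use the following consequence of \citet[Theorem~1.1]{tropp12}.
Suppose independent positive semidefinite $k\times k$ matrices have norm at most $L$ and their sum has mean $I$.
Then, for $0\leq\xi\leq1$, the norm of the sum exceeds $1+\xi$ with probability at most $k\exp(-\xi^2/(3L))$.
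With $L=2k/n$, this gives
\[
\Pr\bigl[\Lambda>1+\eta/2\bigr]\leq k\exp\Bigl(-\frac{n\eta^2}{24k}\Bigr).
\]
Let $M=t+b\geq b$.
Equation~\ref{eq:z} and $\gamma\geq1$ imply $M\geq(k+1)^{-1/2}\geq2/(3k)$.
The variable $\widehat b$ is an average of independent variables in $[0,2]$ with mean $b$.
For $b>0$, the scalar Chernoff bound gives
\[
\Pr\bigl[\widehat b<b-\eta M/2\bigr]
\leq\exp\Bigl(-\frac{n\eta^2M^2}{16b}\Bigr)
\leq\exp\Bigl(-\frac{n\eta^2}{24k}\Bigr).
\]
For $b=0$, this event is empty.
With probability at least $1-\beta$, neither event occurs, and then
\[
t+\frac{\widehat b}\Lambda\geq\frac{t+\widehat b}{1+\eta/2}\geq\frac{1-\eta/2}{1+\eta/2}M\geq(1-\eta)(t+b).
\]
Equation~\ref{eq:ratio} with $b'=\widehat b/\Lambda$, together with Equation~\ref{eq:z}, proves Equation~\ref{eq:sampled}.

\subsection{Gradients on which common bodies fail}
\label{app:lower}

We prove the statements of Section~\ref{sec:limits}.
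The ratios do not depend on $\rho$, so we take $\rho=2$.

\paragraph{Bodies of degree at most four.}
For $n=4^\ell$ with $\ell\geq2$, the Kerdock code is a set of $n^2$ words in $\{\pm1\}^n$ with two properties \citep[Chapters~5 and~15]{ms77}.
Distinct words have inner product in $\{0,\pm\sqrt n,-n\}$.
The dual distance is six, which means that any five coordinates of a uniformly random word are independent uniform signs.

Keep the words whose last coordinate is $1$, delete that coordinate, and divide by $\sqrt k$, where $k=n-1$.
Use the resulting unit vectors as the rows of $G$.
Any four coordinates of a random row are independent and uniform on $\{\pm k^{-1/2}\}$.
Thus $\Sigma=I/k$, and every monomial of degree one or three has mean zero.
In particular, $G$ has rank $k$ and zero row sum.
If $C$ has degree at most four, the odd part of $S_C$ on the sphere is a combination of such monomials.
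Equation~\ref{eq:odd} gives $\Delta_C\leq\Dball$.

No two retained words are opposite, since they share their last coordinate.
With $x=\sqrt n-1$, it follows that
\[
\inner{g_i}{g_j}\geq-\frac{\sqrt n+1}{n-1}=-\frac1x,
\qquad
\norm{g_i-g_j}\leq2J(x).
\]
The update $-G/J(x)$ is therefore feasible, and $\Dopt\geq\Dball/J(x)$.
This proves Equation~\ref{eq:kerdock}.

\paragraph{Arbitrary finite families.}
Let $\ell=2s+3$.
By Bertrand's postulate, there is a prime $p\in(\sqrt k/2,\sqrt k]$, and $p\geq\ell$ once $k$ is large.
Following \citet{dev07}, consider the $N=p^\ell$ polynomials $P$ of degree less than $\ell$ over $\mathbb F_p$.
Let $v_P\in\R^{p^2}\subseteq\R^k$ be the indicator vector of the graph of $P$, divided by $\sqrt p$.
These are unit vectors, and distinct ones satisfy $|\inner{v_P}{v_{P'}}|\leq\ell/p$.

Choose independent uniform signs $\xi_P$.
Let $G$ have the rows $g_P=\xi_Pv_P$ and one further row $g_\circ=-\sum_Pg_P$.
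Set $c=\sqrt{2/(1+\ell/p)}$.
The update with rows $-cg_P$ and a final zero row has diameter at most $2$.
Hence $\Dopt\geq cN$ for every choice of signs.

Translate each $C\in\mathcal C$ to contain the origin, which leaves $\Delta_C$ unchanged.
The variables $S_C(g_P)$ are then independent, lie in $[0,2]$, and have mean at most $1$ by the width bound.
Hoeffding's inequality gives
\[
\Pr\Bigl[\sum_PS_C(g_P)>N+\sqrt{2N(k^s+1)}\Bigr]\leq\exp(-k^s-1).
\]
The probability that this occurs for some $C\in\mathcal C$ is at most $1/\mathrm e$.
Also, $\norm{g_\circ}^2$ has mean $N$, so $\norm{g_\circ}>2\sqrt N$ with probability at most $1/4$.
Fix signs for which neither event occurs.
Since $S_C(g_\circ)\leq2\norm{g_\circ}$ and $N\geq2^{-\ell}k^{s+3/2}$, every $C\in\mathcal C$ satisfies
\[
\frac{\Delta_C}{\Dopt}
\leq\frac1c\Bigl(1+\frac{\sqrt{2(k^s+1)}+4}{\sqrt N}\Bigr)
\leq\frac1{\sqrt2}\Bigl(1+\frac\ell{\sqrt k}\Bigr)\bigl(1+O_s(k^{-3/4})\bigr).
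\]
For large $k$, this is at most $1/\sqrt2+\ell/\sqrt k$, which proves Equation~\ref{eq:family}.

\paragraph{Bodies of any fixed degree.}
Fix $D\geq1$ and consider the bodies in $\R^k$ of degree at most $D$, translated to contain the origin.
On the sphere, their support functions have supremum norm at most $2$ and lie in a vector space of dimension at most $(k+1)^D$.
Choose a maximal $1/k$-separated subset of these functions.
By volume comparison, it has at most $(1+4k)^{(k+1)^D}\leq\exp(k^{D+1})$ elements for large $k$.
By Equation~\ref{eq:body}, replacing a body with its nearest representative changes $\Delta_C$ by at most $\Dball/k\leq\Dopt/k$.

Equation~\ref{eq:family} with $s=D+1$ therefore limits all bodies of degree at most $D$ to $1/\sqrt2+(2D+5)/\sqrt k+1/k$.
In the other direction, take $D=3$.
Equation~\ref{eq:frame} holds in the ambient space $\R^k$ even when the gradient has smaller rank, so Equation~\ref{eq:support} always defines one of the bodies under consideration.
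By Equation~\ref{eq:main}, the at most $\exp(k^4)$ representatives guarantee $J(\sqrt{k+1})-1/k$ on every gradient with $k$ columns.

\end{document}
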